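\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{How many independent samples are needed to improve universal prediction of stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study on-line prediction of a finite-alphabet stationary and ergodic time series when the predictor also sees several independent samples of the same source. The number and the lengths of the samples are arbitrary nonrandom nondecreasing functions of the time $t$. Without such samples, the error can be made to vanish almost surely only in the Ces\`aro sense, and there is no universal rate of convergence. We determine which samples remove these two restrictions.

For every sublinear rate $\varphi$ satisfying mild monotonicity conditions, we give a necessary and sufficient condition for the existence of a predictor whose total redundancy is $O(\varphi(t))$: i) with probability 1, for all ergodic sources with a given bound on the entropy, and ii) in the mean, provided $\varphi(t)\ge\log t$. In particular, $r(t)$ samples of length $n(t)$ over an alphabet $A$ allow the variation error to tend to 0 almost surely, without averaging, for all ergodic sources if and only if
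$$ n(t)\ge t-O(1),\qquad \liminf \frac{\log r(t)}{t}>0,\qquad \liminf\frac{\log (r(t)n(t))}{t}\ge\log|A| . $$
So subexponentially many samples never suffice, however long they are. The lower bounds hold at every prescribed entropy below $\log|A|$, and they hold for B-processes if this entropy is positive.
\end{abstract}

\textbf{keywords:} time series, on-line prediction, universal coding, redundancy, independent samples, lower bounds, recurrence time, stationary and ergodic process.

\section{Introduction}

Let an unknown stationary and ergodic source $p$ produce letters $x_1x_2\ldots$ of a finite alphabet $A$. At each time $t$ the conditional distribution of $x_{t+1}$ given $x_1\ldots x_t$ has to be estimated. Ryabko \cite{R07} treats this problem by means of universal codes and obtains convergence to 0 of the time-averaged error. He also allows the data to consist of several samples, and he points out that in general these cannot be joined into one. His Claim 2 says that the same asymptotic statements hold for any fixed number of samples.

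Such statements have two weak points: they concern averages, and they contain no rate. For a single sequence neither can be removed. Bailey \cite{Bai} and Ryabko \cite{R88} proved that no predictor has an error tending to 0 almost surely for all ergodic sources; see also \cite{GMY}. Shields \cite{S93} proved that there is no universal redundancy rate, and Shields and Weiss \cite{SW} proved this even for B-processes (stationary codings of i.i.d.\ processes). On the other hand, a large enough supply of independent samples reveals the distribution of $x_1\ldots x_{t+1}$. We ask where the border between the two situations lies.

We locate it for arbitrary, possibly unequal, nondecreasing sample lengths. Informally, the answer for sources of entropy at most $h<\log|A|$ and a rate $\varphi$ is as follows. Throw away the samples shorter than $t-O(\varphi(t))$, and count a remaining sample of length $n$ with the weight $\min\{1,n2^{-ht}\}$. Total redundancy $O(\varphi(t))$ can be guaranteed with probability 1 exactly when the total weight grows exponentially in $t$. Otherwise every predictor makes, on some source of entropy $h$, more than $O(\varphi(t))$ gross errors. For the mean redundancy and $\varphi(t)\ge\log t$ the criterion is different. One needs $|A|^t2^{-O(\varphi(t))}$ remaining samples, and neither their extra length nor a bound on the entropy is of any use. When there are no samples, our lower bounds reduce to the theorem of Bailey and Ryabko and to the theorems of Shields and of Shields and Weiss on the mean redundancy.

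The appearance of the number $2^{ht}$ is not new. It is the familiar scale for estimating the distribution of $t$-letter words \cite{OW90,MS}, and for compression and prediction with a limited training sequence \cite{HZ,Z}. Also, Shields \cite{Sw} showed that the waiting time for a typical word in an independent realization can be much larger than $2^{ht}$, and our bound for long samples rests on a phenomenon of this kind. To our knowledge, the two criteria are new. So is their consequence that $2^{\varepsilon t}$ long samples give almost surely bounded redundancy for every ergodic source, whereas $2^{o(t)}$ samples give no rate at all.

Section 2 contains the definitions and the known facts that we use. The predictor is described in Section 3, and the lower bounds are proved in Section 4. Section 5 gives the resulting criteria and some examples.

\section{Predictors with independent samples}

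\subsection{Samples, errors and rates}

Below $2\le|A|<\infty$, $\log=\log_2$ and $x_i^j=x_i\ldots x_j$. A \emph{source} is a shift-invariant probability measure $p$ on $A^{\mathbb Z}$, not necessarily ergodic, and $H(p)$ is its entropy per letter.

A \emph{design} is an array of integers $n_i(t)\ge0$, $i\ge1$, $t\ge0$, which are nondecreasing in $t$ and of which only finitely many are positive for each $t$. Let $x,y^{(1)},y^{(2)},\ldots$ be independent realizations of $p$. The $i$-th sample at time $t$ is the word $y^{(i)}_1\ldots y^{(i)}_{n_i(t)}$, and $S_t$ is the list of all samples at time $t$. Note that $S_t$ determines $S_s$ for $s\le t$.

A \emph{predictor} $\gamma$ assigns to $(x_1^t,S_t)$ a distribution $\gamma_t$ on $A$. It is compared with $p_t=p(\cdot\,|x_1^t)$. Put $\gamma(x_1^t)=\prod_{s<t}\gamma_s(x_{s+1})$; for fixed $S_t$ this is a distribution on $A^t$. We use three measures of the total error:
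$$ \Lambda_t=\log\frac{p(x_1^t)}{\gamma(x_1^t)},\qquad Q_t=\sum_{s<t}\|p_s-\gamma_s\|^2, $$
$$ F_t=|\{s<t:\ p_s(x_{s+1})>0.9,\ \ \gamma_s(x_{s+1})\le 1/2\}|, $$
where $\|p_s-\gamma_s\|=\sum_a|p_s(a)-\gamma_s(a)|$. Thus $\Lambda_t$ is the redundancy, $Q_t$ is the total squared error, and $F_t$ is the number of \emph{gross errors}. In this notation, universality means that $\Lambda_t=o(t)$ almost surely and $E\Lambda_t=o(t)$ for all ergodic sources.

A \emph{rate} is a nondecreasing function $\varphi(t)\ge1$, $t\ge 1$, such that $\varphi(t)/t$ is nonincreasing and tends to 0. The constant 1 is a rate. Every function $\psi(t)=o(t)$ is majorized by a rate, namely by $\max\{1,\sup_s\psi(s)\min(1,t/s)\}$.

Given a design, a rate $\varphi$ and $C>0$, let
$$ I_t(C)=\{i:\ n_i(t)\ge t-C\varphi(t)\}. $$
We say that \emph{condition $\mathrm P(h,\varphi)$} holds if there are $C,\varepsilon>0$ such that
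\begin{equation}\label{P}
\sum_{i\in I_t(C)}\min\{1,\ n_i(t)2^{-ht}\}\ \ge\ 2^{\varepsilon t}\qquad\text{for all large } t.
\end{equation}
We say that \emph{condition $\mathrm M(\varphi)$} holds if there is $C>0$ such that
\begin{equation}\label{M}
|I_t(C)|\ \ge\ |A|^t\,2^{-C\varphi(t)}\qquad\text{for all large } t.
\end{equation}
Clearly $\mathrm P(h,\varphi)$ implies $\mathrm P(h',\varphi)$ for $h'\le h$.

The three errors are related by a standard Hellinger argument.

\medskip\noindent
\textbf{Claim 1.} \emph{For any source and any predictor, $F_t\le2Q_t$ and, with probability 1, $Q_t\le(4\ln2)\Lambda_t+O(1)$.}

\smallskip\noindent
\emph{Proof.} A gross error at time $s$ implies $\|p_s-\gamma_s\|\ge0.8$, which gives the first inequality. Let $c_s=\sum_a\sqrt{p_s(a)\gamma_s(a)}$. By the Cauchy--Schwarz inequality, $\|p_s-\gamma_s\|^2\le(2-2c_s)(2+2c_s)\le8(1-c_s)$, so $c_s\le\exp(-\|p_s-\gamma_s\|^2/8)$. Given $x_1^s$ and all $y^{(i)}$, the mean of $\sqrt{\gamma_s(x_{s+1})/p_s(x_{s+1})}$ is $c_s$. Hence $2^{-\Lambda_t/2}e^{Q_t/8}$ is a nonnegative supermartingale, and so it is almost surely bounded. \hfill$\Box$

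\medskip
In particular, $\Lambda_t$ is almost surely bounded below. Here and later, the constants in almost sure bounds may depend on the source and on the realizations.

\subsection{Known results}

Let $\tau_s(x)=\min\{j\ge1: x_{j+1}^{j+s}=x_1^s\}$. For an ergodic source, with probability 1,
\begin{equation}\label{smb}
\lim_{s\to\infty}-\frac1s\log p(x_1^s)=H(p),\qquad \lim_{s\to\infty}\frac1s\log\tau_s(x)=H(p).
\end{equation}
These are the Shannon--McMillan--Breiman theorem and the recurrence theorem of Ornstein and Weiss \cite{OW93}; for the latter in this form see \cite[Section II.5]{Sb}.

Give the set of sources the topology of convergence of the probabilities of all words. Entropy is affine and upper semicontinuous, so $\mathcal K_h=\{p:H(p)\ge h\}$ is a compact metrizable space.

\medskip\noindent
\textbf{Genericity theorem.} \emph{For $0\le h<\log|A|$ there is a dense $G_\delta$ subset of $\mathcal K_h$ whose elements are ergodic, have entropy exactly $h$ and, if $h>0$, are isomorphic to Bernoulli shifts (and so are B-processes).}

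\medskip
For $h>0$ this is a theorem of Rudolph; see \cite{DTW}. The case $h=0$ is classical; see, for example, \cite[Lemma 6.7]{PS}.

Finally, we use the mixture construction of \cite{R88,R07}. Let $\gamma^1,\gamma^2,\ldots$ be strictly positive predictors, and let $\omega_j>0$, $\sum_j\omega_j=1$. The predictor
\begin{equation}\label{mix}
\Gamma_t=\frac{\sum_j\omega_j\gamma^j(x_1^t)\,\gamma^j_t}{\sum_j\omega_j\gamma^j(x_1^t)}
\end{equation}
satisfies $\Gamma(x_1^t)=\sum_j\omega_j\gamma^j(x_1^t)$. So its redundancy exceeds that of $\gamma^j$ by at most $\log(1/\omega_j)$.

\section{The upper bounds}

Short samples will be used to estimate the distribution of $x_{t+1}$ given a suffix of $x_1^t$. In long samples we will count the occurrences of the whole word $x_1^t$, with suitable weights. Each method has a bias, and we first bound its total cost.

\subsection{Shortened contexts}

\textbf{Claim 2.} \emph{Let $\varphi$ be a rate and $\mathcal T$ a nonrandom set of positive integers. For $t\in\mathcal T$ let $k(t)\ge0$ be a nonrandom integer with $t-C\varphi(t)\le k(t)\le t$, and put}
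$$ \xi_t=\ln\frac{p(x_{t+1}|x_1^t)}{p(x_{t+1}|x_{t-k(t)+1}^t)} . $$
\emph{Then for any source the sum $\sum_{t\in\mathcal T,\,t<T}\xi_t$ is $O(\varphi(T))$ with probability 1. Its mean is $O(\varphi(T))$ uniformly over all sources.}

\smallskip\noindent
\emph{Proof.} Let $h_j$ be the conditional entropy of $x_{j+1}$ given $x_1^j$, in natural units. This sequence is nonincreasing, and
$$ e_t:=E\xi_t=\sum_{j=k(t)}^{t-1}(h_j-h_{j+1}). $$
After removing finitely many $t$ we may assume that $k(t)\ge t/2$. If $k(t)\le j<t$, then $t\le2j$, so $\varphi(j)\le\varphi(t)\le2\varphi(j)$ and $j<t\le j+2C\varphi(j)$. Hence, for fixed $j$, the sum of $1/\varphi(t)$ over all such $t$ is at most $2C$. Therefore
\begin{equation}\label{esum}
\sum_{t\in\mathcal T}e_t/\varphi(t)\le2C\ln|A|,
\end{equation}
and the statement about the mean follows.

Put $u_t=e^{-\xi_t/2}$ and $\bar u_t=E(u_t|x_1^t)$. We have $E(u_t^2|x_1^t)\le1$, so $\bar u_t\le1$. Write
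$$ \xi_t=2(\bar u_t-u_t)+\big[\,2(1-\bar u_t)+2(u_t-1-\ln u_t)\,\big]. $$
Both terms in the bracket are nonnegative, and the bracket has mean $e_t$. The term before it is a martingale difference with variance at most $4E(1-u_t)^2\le8E(1-\bar u_t)\le4e_t$. By (\ref{esum}) and $\varphi\ge1$, the series $\sum_{t\in\mathcal T}\xi_t/\varphi(t)$ converges almost surely. Summation by parts finishes the proof. \hfill$\Box$

\subsection{Weighted occurrences}

In a long sample the occurrences of a word may come in large clusters, so their plain count need not be close to its mean. We therefore discount an occurrence if one of its prefixes recurs too early. For $\alpha>0$ put
\begin{equation}\label{G}
G_t(x)=\min\{1,\ \tau_1(x)2^{-\alpha},\ \tau_2(x)2^{-2\alpha},\ \ldots,\ \tau_t(x)2^{-t\alpha}\}.
\end{equation}
The last entry of the minimum will bound the contribution of one sample. The other entries make $G_t$ nonincreasing in $t$, and this is what keeps the total bias finite.

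\medskip\noindent
\textbf{Claim 3.} \emph{Let $p$ be ergodic, $0<\alpha<H(p)$, $Z_t=E(G_t|x_1^t)$ and $Z_t'=E(G_t|x_1^{t+1})$. Let $\mathcal T$ be a nonrandom set of times. Then, with probability 1, $\inf_t Z_t>0$, $\inf_t Z'_t>0$, and the series $\sum_{t\in\mathcal T}\log(Z_t'/Z_t)$ converges.}

\smallskip\noindent
\emph{Proof.} By (\ref{smb}), $\tau_s2^{-\alpha s}\to\infty$. So $G_t$ decreases to a limit $G_\infty$ that is almost surely positive. The martingale $E(G_\infty|x_1^t)$ is positive and tends to $G_\infty$. Since $Z_t\ge E(G_\infty|x_1^t)$ and $Z_t'\ge Z_{t+1}$, both infima are positive.

The variables $\Delta_t=Z_t'-Z_t$ are martingale differences. As $0\le Z_{t+1}\le Z_t'\le1$,
$$ E\Delta_t^2=E(Z_t')^2-EZ_t^2\le EZ_{t+1}^2-EZ_t^2+2E(G_t-G_{t+1}). $$
Hence $\sum_tE\Delta_t^2\le3$. For each $c>0$ the partial sums of $\sum_{t\in\mathcal T}1\{Z_t\ge c\}\Delta_t/Z_t$ thus form an $L^2$-bounded martingale. Since $\inf Z_t>0$, both $\sum_{t\in\mathcal T}\Delta_t/Z_t$ and $\sum_t(\Delta_t/Z_t)^2$ converge almost surely. Then so does $\sum_{t\in\mathcal T}\log(1+\Delta_t/Z_t)$. \hfill$\Box$

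\subsection{The predictor}

We define a predictor $\gamma^{J,\eta}$ for each integer $J\ge0$ and each rational $\eta>0$. At time $t\ge1$ it selects some samples and computes numbers $U(a)\ge0$, $a\in A$, from each of them. Let $\nu(a)$ be the sum of the numbers $U(a)$ over the selected samples, and let $\nu=\sum_a\nu(a)$. The prediction is given by the Laplace rule
\begin{equation}\label{lap}
\gamma_t(a)=\frac{\nu(a)+1}{\nu+|A|}.
\end{equation}
Put $N_j=\lceil2^{j\eta t}\rceil$. The first applicable rule below is used. If neither applies, or if $t=0$, the prediction is uniform.

\smallskip
\emph{Rule (a).} Suppose that for some $j\in\{1,\ldots,J-1\}$ at least $2^{(J-j+3)\eta t}$ samples have length at least $2N_j+t$. Take the least such $j$ and select these samples. For a selected sample $y$ put
$$ U(a)=\sum_{u=0}^{N_j-1}G_t(y_{u+1}y_{u+2}\ldots)\;1\{y_{u+1}^{u+t+1}=x_1^ta\}, $$
where $G_t$ is given by (\ref{G}) with $\alpha=j\eta$. The function $G_t$ depends only on the first $N_j+t$ letters of its argument, so $U(a)$ can be computed from the sample.

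\smallskip
\emph{Rule (b).} Suppose that for some $k\in\{0,\ldots,t\}$ at least $2^{(J+3)\eta t}$ samples have length greater than $k$. Take the largest such $k=k(t)$, select these samples, and put $U(a)=1\{y_1^{k+1}=x_{t-k+1}^ta\}$.

\smallskip
The choice of the rule, of $j$ or $k$, and of the samples is nonrandom. Under both rules
\begin{equation}\label{two}
\sum_aU(a)\le2 .
\end{equation}
For (b) this is obvious. For (a), let $u_1<\cdots<u_d$ be the values of $u$ in the sum for which $y_{u+1}^{u+t}=x_1^t$. For $l<d$ the weight at $u_l$ is at most $(u_{l+1}-u_l)2^{-\alpha t}$, and the last weight is at most 1. So the total is at most $(N_j-1)2^{-\alpha t}+1\le2$.

Let $\gamma^*$ be the predictor that uses only rule (b), with the threshold $t^2|A|^k$ in place of $2^{(J+3)\eta t}$. Finally, let $\Gamma$ be a mixture (\ref{mix}) of all $\gamma^{J,\eta}$, of $\gamma^*$ and of the uniform predictor. Its definition involves neither the entropy nor a rate.

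\medskip\noindent
\textbf{Theorem 1.} \emph{For any design and any rate $\varphi$ the predictor $\Gamma$ has the following properties.}

\emph{i) If $p$ is ergodic and $\mathrm P(H(p),\varphi)$ holds, or if $p$ is the uniform i.i.d.\ source, then $\Lambda_t$, $Q_t$ and $F_t$ are $O(\varphi(t))$ with probability 1.}

\emph{ii) If $\varphi(t)\ge\log t$ for large $t$ and $\mathrm M(\varphi)$ holds, then $E\Lambda_t=O(\varphi(t))$ uniformly over all sources.}

\smallskip\noindent
\emph{Proof.} By (\ref{mix}) and Claim 1, it suffices to bound from above the redundancy of one component of $\Gamma$. For the uniform source take the uniform predictor.

i) Let $C,\varepsilon$ be as in (\ref{P}) with $h=H(p)$. Choose a rational $0<\eta\le\varepsilon/6$ and an integer $J$ with $J\eta\le H(p)<(J+1)\eta$. We consider $\gamma=\gamma^{J,\eta}$.

First we show that, for large $t$, either rule (a) applies, or rule (b) applies with
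\begin{equation}\label{kt}
k(t)\ge t-(C+1)\varphi(t).
\end{equation}
From (\ref{P}) and $J\eta\le H(p)$ we get
\begin{equation}\label{cnt}
\sum_{i\in I_t(C)}\min\{2^{J\eta t},n_i(t)\}\ge2^{(J+6)\eta t}.
\end{equation}
Define the class of a sample as the largest $j\in\{1,\ldots,J-1\}$ with $n_i(t)\ge2N_j+t$, or as 0 if there is no such $j$. For large $t$ a sample of class $j$ contributes at most $2^{(j+2)\eta t}$ to (\ref{cnt}). Indeed, either $j\ge J-1$ or $n_i(t)<2N_{j+1}+t$. If (a) does not apply, the classes $j\ge1$ together contribute at most $J2^{(J+5)\eta t}$. Then class 0 contributes at least $2^{(J+5)\eta t}$ for large $t$, whence $|I_t(C)|\ge2^{(J+3)\eta t}$. So $k=\lceil t-C\varphi(t)\rceil-1$ is admissible in rule (b), and (\ref{kt}) follows.

Next we compute the means $\mu_t(a)=E(\nu(a)|x)$. Put $q_t(a)=\mu_t(a)/\sum_b\mu_t(b)$, and let $r$ be the number of selected samples. Under rule (a), stationarity gives, in the notation of Claim 3,
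\begin{equation}\label{ma}
\mu_t(x_{t+1})=rN_j\,p(x_1^{t+1})Z_t',\qquad q_t(x_{t+1})=p_t(x_{t+1})\,Z_t'/Z_t .
\end{equation}
Here $rN_j\ge2^{(J+3)\eta t}$, and $\alpha=j\eta$ takes finitely many values, all of them smaller than $H(p)$. Under rule (b), $r\ge2^{(J+3)\eta t}$ and
\begin{equation}\label{mb}
\mu_t(x_{t+1})=r\,p(x_{t-k+1}^{t+1})\ge r\,p(x_1^{t+1}),\qquad q_t(x_{t+1})=p(x_{t+1}|x_{t-k+1}^t).
\end{equation}
By (\ref{smb}), almost surely $p(x_1^{t+1})\ge2^{-(J+1)\eta t}$ for large $t$. Together with Claim 3, this shows that almost surely $\mu_t(x_{t+1})\ge2^{\eta t}$ for all large $t$.

Fix such an $x$. By (\ref{two}), each of $\nu(x_{t+1})$ and $\nu$ is a sum of independent variables with values in $[0,2]$, so its variance is at most twice its mean. By Chebyshev's inequality, its relative deviation from the mean exceeds $2^{-\eta t/4}$ with probability at most $2^{1-\eta t/2}$ for large $t$. The Borel--Cantelli lemma and (\ref{lap}) give, almost surely,
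$$ \gamma_t(x_{t+1})=q_t(x_{t+1})\,\big(1+O(2^{-\eta t/4})\big). $$
Hence $\Lambda_T$ differs by $O(1)$ from the sum of $\log(p_t(x_{t+1})/q_t(x_{t+1}))$ over the times $t<T$ at which one of the rules is used. The times of rule (a) contribute $O(1)$, by (\ref{ma}) and Claim 3 applied to each $j$. The times of rule (b) contribute $O(\varphi(T))$, by (\ref{kt}), (\ref{mb}) and Claim 2.

ii) Consider $\gamma=\gamma^*$. For large $t$ the value $k=\lfloor t-(C+3)\varphi(t)\rfloor$ satisfies $t^2|A|^k\le|A|^t2^{-C\varphi(t)}$, so it is admissible by (\ref{M}). Thus $k(t)\ge t-(C+4)\varphi(t)$. By Claim 2, it remains to bound the sum of the terms
$$ d_t=E\ln\frac{p(x_{t+1}|x_{t-k+1}^t)}{\gamma_t(x_{t+1})},\qquad k=k(t). $$
We use the usual estimate for the Laplace rule (cf.\ \cite[Section 2.1]{R07}). A binomial variable $X$ with parameters $n,\pi$ satisfies $E(1/(X+1))\le1/((n+1)\pi)$. Fix the context $x_{t-k+1}^t=w$. Then $\nu$ is binomial with parameters $r,p(w)$, and, given $\nu$, the count $\nu(a)$ is binomial with parameters $\nu,p(a|w)$. By Jensen's inequality, whenever $p(wa)>0$,
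$$ E\ln\frac{p(a|w)(\nu+|A|)}{\nu(a)+1}\le E\ln\frac{\nu+|A|}{\nu+1}\le\frac{|A|-1}{(r+1)p(w)} . $$
Averaging over $w$ and $a$, we get $d_t\le|A|^{k+1}/r\le|A|/t^2$, which is summable. The finitely many initial times contribute an amount bounded uniformly in $p$, because $\gamma_t$ is bounded away from 0 for each $t$. \hfill$\Box$

\section{The lower bounds}

For both bounds we show that the sources on which a given predictor does badly at some late time form an open dense subset of $\mathcal K_h$. The sources used to prove density need not be ergodic. Ergodicity, the exact value of the entropy and the Bernoulli property come at the end, from the genericity theorem.

\subsection{Sources made of blocks}

Let $0\le h<\log|A|$, and let $O$ be a nonempty open subset of $\mathcal K_h$. By mixing an element of $O$ with the uniform i.i.d.\ source, taken with a small weight, we see that
\begin{equation}\label{p0}
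O\ \text{ contains a source } p^0 \text{ with } H(p^0)>h .
\end{equation}

\noindent
\textbf{Claim 4.} \emph{There are $\ell\ge3$ and a set $W\subset A^{\ell-2}$ with $|W|=2(\lceil2^{h\ell}\rceil+1)$ such that $O$ contains every $p\in\mathcal K_h$ whose realizations are almost surely concatenations of words from $W\times A^2$.}

\smallskip\noindent
\emph{Proof.} Choose $L$ and $0<\delta<1$ so that $O$ contains each $p\in\mathcal K_h$ with $|p(v)-p^0(v)|\le3\delta$ for all $v\in A^L$. Fix $n\ge L/\delta$ and $h<h'<H(p^0)$. Concatenate $d$ independent $n$-letter words with the law $p^0$. By the law of large numbers, the resulting word has the following two properties with probability tending to 1 as $d\to\infty$. The frequency of each $v\in A^L$ in it is within $2\delta$ of $p^0(v)$, and its probability is at most $2^{-dnh'}$. So for large $d$ at least $2^{dnh'-1}$ words have the first property.

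Put $\ell=dn+2$. For large $d$ we can choose $W$ among these words. Also, for large $d$, the frequency of each $v$ in any sufficiently long segment of a concatenation of words from $W\times A^2$ is within $3\delta$ of $p^0(v)$. It remains to note that $p(v)$ is the mean of this frequency. \hfill$\Box$

\subsection{Gross errors}

\textbf{Theorem 2.} \emph{Let $0\le h<\log|A|$, let $\varphi$ be a rate, and let the design violate $\mathrm P(h,\varphi)$. Then for every predictor there is an ergodic source of entropy $h$, which is a B-process if $h>0$, such that with probability 1}
$$ \limsup_{t\to\infty}F_t/\varphi(t)=\infty . $$
\emph{The same holds for $Q_t$ and $\Lambda_t$.}

\smallskip\noindent
\emph{Proof.} Fix the predictor. For $j\ge1$ let $O_j$ be the set of $p\in\mathcal K_h$ such that
$$ \Pr\{F_T\ge j\varphi(T)\}>1-1/j\qquad\text{for some }T\ge j. $$
This probability is a finite sum over the values of $(x_1^T,S_T)$. If $p(x_1^T)>0$, the conditional probabilities along $x_1^T$ are continuous at $p$, so gross errors persist under a small change of $p$. Hence the probability is lower semicontinuous in $p$, and $O_j$ is open.

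It suffices to show that every $O_j$ is dense. Indeed, by Baire's theorem $\bigcap_jO_j$ then meets the set from the genericity theorem. For a source in the intersection there are $T_j\ge j$ with $\Pr\{F_{T_j}\ge j\varphi(T_j)\}\to1$, so almost surely infinitely many of these events occur. The statements on $Q_t$ and $\Lambda_t$ follow from Claim 1.

So let $O\subset\mathcal K_h$ be open and nonempty, and take $\ell$ and $W$ from Claim 4. Identify $W$ with $V\times\{0,1\}$, where $|V|\ge\max\{2,2^{h\ell}\}$, and identify $A$ with a cyclic group. Put
$$ \lambda=j(8+112\log\ell),\qquad C=(\lambda+3)\ell . $$
Since $\mathrm P(h,\varphi)$ fails, there are arbitrarily large $T$ with
\begin{equation}\label{few}
\sum_{i\in I_T(C)}\min\{1,n_i(T)2^{-hT}\}<2^{T/(2\ell)} .
\end{equation}
All limits below are taken along such $T$. Let $K=\lceil\lambda\varphi(T)\rceil$ and $m=\lfloor T/\ell\rfloor-K-1$. Then $m\ell\ge T-C\varphi(T)$ and $m=T/\ell-o(T)$.

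\smallskip
\emph{Step 1: the sources.} Take the following independent random objects:
\begin{itemize}
\item i.i.d.\ variables $v_i$, $i\in\mathbb Z$, uniform on $V$;
\item a sequence $w_i$, $i\in\mathbb Z$, of period $m$, where $w_1,\ldots,w_m$ are independent fair bits;
\item i.i.d.\ letters $u_i$, $i\in\mathbb Z$, uniform on $A$;
\item a phase $\theta$, uniform on $\{0,\ldots,\ell-1\}$.
\end{itemize}
Put $b_i=(v_i,w_i)\in W$, and call $\kappa_i=(b_{i-m+1},\ldots,b_i)$ the $i$-th \emph{key}. For a function $f:W^m\to A$ define the \emph{check letters}
$$ c_i=u_{i-m}+f(\kappa_i). $$
Write the word $b_iu_ic_i$ in the positions $\theta+i\ell+1,\ldots,\theta+(i+1)\ell$. The law $p^f$ of the resulting sequence is stationary. Given $\theta$, any $n$ consecutive letters determine at least $n/\ell-2$ of the variables $v_i$, so $H(p^f)\ge\ell^{-1}\log|V|\ge h$. By Claim 4, $p^f\in O$ for every $f$.

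We now choose $f$ uniformly at random, and generate $x$ and all $y^{(i)}$ with this common $f$ and with independent copies of $(\theta,b,u)$. Call a sample in $S_T$ \emph{short} if its length is at most $m\ell$, and \emph{long} otherwise.

\smallskip
\emph{Step 2: short samples say nothing about $f$.} The letters $c_i$ and $u_{i-m}$ stand at distance $m\ell+1$, so a short sample cannot contain both. Thus, given $f$, $\theta$ and $b$, all the letters $u_i$ and $c_i$ in a short sample are independent and uniform. The law of a short sample therefore does not depend on $f$. It follows that the collection of all short samples, however large, is independent of $f$ and of the variables defining $x$ and the long samples, taken together.

\smallskip
\emph{Step 3: long samples involve few keys.} Let $\mathcal D$ be the set of the keys of all check letters that occur in long samples. Since $w$ has period $m$, one realization has at most $m|V|^m$ different keys. Also $2^{hT}\le|V|^m2^{hC\varphi(T)}$. So the number of keys contributed by a sample of length $n$ is at most
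$$ \min\{n,\ m|V|^m\}\le\min\{1,n2^{-hT}\}\;m|V|^m2^{hC\varphi(T)} . $$
The indices of the long samples lie in $I_T(C)$, and (\ref{few}) gives
$$ |\mathcal D|\le m|V|^m\,2^{hC\varphi(T)+T/(2\ell)} . $$
From now on $\theta$, $\kappa_i$ and $c_i$ refer to $x$. Each $\kappa_i$ is uniform on a set of $2^m|V|^m$ elements and is independent of $\mathcal D$. Two keys with different indices coincide with probability at most $|V|^{-m}\le2^{-m}$, since the $v_i$ are i.i.d.\ and uniform. Let $\mathcal E$ be the event that $\kappa_{-1},\kappa_0,\ldots,\kappa_{m+K-1}$ are distinct and lie outside $\mathcal D$. There are at most $T$ of these keys, so
$$ 1-\Pr(\mathcal E)\le T^22^{-m}+Tm\,2^{hC\varphi(T)+T/(2\ell)-m}\to0 . $$

\smallskip
\emph{Step 4: the predictor cannot guess the check letters.} Call
$$ t_i=\theta+(i+1)\ell-1,\qquad m\le i\le m+K-1, $$
the \emph{special times}. There are $K$ of them, they are less than $T$, and $x_{t_i+1}=c_i$.

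Condition on the variables $(\theta,b,u)$ of $x$ and of the long samples, on the short samples, and on the restriction of $f$ to $\mathcal D$. This determines $S_T$ and whether $\mathcal E$ occurs. By Step 2, the values of $f$ outside $\mathcal D$ remain independent and uniform. So on $\mathcal E$ the letters $c_{-1},\ldots,c_{m+K-1}$ are independent and uniform, while $\gamma_{t_i}$ is a function of $c_{-1},\ldots,c_{i-1}$.

At most one letter $a$ has $\gamma_{t_i}(a)>1/2$. Hence, given the earlier check letters, the event $\gamma_{t_i}(c_i)\le1/2$ has probability at least $1/2$. The indicators of these events, centered by their conditional probabilities, are martingale differences of variance at most $1/4$. By Chebyshev's inequality, with probability at least $1-4/K-o(1)$ there are at least $K/4$ special times $s$ with $\gamma_s(x_{s+1})\le1/2$.

\smallskip
\emph{Step 5: the true conditional distribution does guess them.} Fix $f$ and let $p=p^f$. Let $D_s\ge0$ be the Kullback--Leibler divergence of $p(\cdot\,|x_1^s,\theta)$ from $p_s$. By the chain rule,
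$$ E\sum_{s<T}D_s=I(\theta;x_1^T)\le\log\ell . $$
For $i\ge m$ the word $x_1^{t_i}$ contains $u_{i-m}$ and $\kappa_i$. So, given $\theta$, it determines $c_i$, and $D_s=-\log p_s(x_{s+1})$ at every special time. The mean number of special times with $p_s(x_{s+1})\le0.9$ is thus at most $\log\ell/\log(10/9)\le7\log\ell$. By Markov's inequality, this number exceeds $K/8$ with probability at most $56(\log\ell)/K$.

\smallskip
By Steps 4 and 5, $F_T\ge K/8\ge j\varphi(T)$ with probability at least
$$ 1-\frac{4+56\log\ell}{K}-o(1)\ \ge\ 1-\frac1{2j}-o(1). $$
This probability is an average over $f$. So for large $T$ there is an $f$ with $p^f\in O\cap O_j$, and $O_j$ is dense. \hfill$\Box$

\subsection{The mean redundancy}

The mean is affected by events of small probability, and on such events even a source of low entropy can imitate any other source. We exploit this by adding a periodic component; periodic sources are also the starting point of \cite{S93}.

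\medskip\noindent
\textbf{Theorem 3.} \emph{Let $0\le h<\log|A|$, let $\varphi$ be a rate with $\varphi(t)\ge\log t$ for large $t$, and let the design violate $\mathrm M(\varphi)$. Then for every predictor there is an ergodic source of entropy $h$, which is a B-process if $h>0$, such that}
$$ \limsup_{t\to\infty}E\Lambda_t/\varphi(t)=\infty . $$

\noindent
\emph{Proof.} The function $E\Lambda_T=E\log(1/\gamma(x_1^T))-H(x_1^T)$ is lower semicontinuous in $p$. So the set $O_j'$ of those $p\in\mathcal K_h$ for which $E\Lambda_T>j\varphi(T)$ for some $T\ge j$ is open. As before, it suffices to show that $O'_j$ meets every nonempty open set $O\subset\mathcal K_h$.

Take $p^0$ from (\ref{p0}). There is $0<\delta<1$ such that $(1-\delta)p^0+\delta q\in O$ for every source $q$. Put $C=3+(j+1)/\delta$. Since $\mathrm M(\varphi)$ fails, there are arbitrarily large $T$ for which
$$ r:=|I_T(C)|<|A|^T2^{-D},\qquad\text{where }D=C\varphi(T). $$
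Let $k=\lfloor T-D\rfloor$ and $N=\lceil T|A|^T2^{-D}\rceil$. For large $T$,
\begin{equation}\label{sizes}
r\le N/T,\qquad |A|^k\le N/T,\qquad NT\le2T^2|A|^T2^{-D}<|A|^T .
\end{equation}
Let $z=(z_1,\ldots,z_N)$ consist of independent uniform words from $A^T$. The source $q^z$ chooses one of the $N$ indices uniformly, repeats the corresponding word periodically, and applies a uniform random shift. Put $p^z=(1-\delta)p^0+\delta q^z\in O$, and generate $x$ and the samples from $p^z$.

We bound the information about $z$ contained in $S_T$. The samples outside $I_T(C)$ have length at most $k$. Their law depends on $z$ only through the table $(q^z(v))_{v\in A^k}$, whose entries are multiples of $1/(NT)$. Each of the other $r$ samples involves at most one word of $z$, and the index of this word is independent of $z$. So $S_T$ can be generated from randomness independent of $z$, the table, and $r$ words of $z$ whose indices are given by this randomness. By (\ref{sizes}),
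$$ I(z;S_T)\le|A|^k\log(NT+1)+rT\log|A|\le2N\log|A| . $$
Consequently,
$$ \frac1N\sum_{l=1}^NH(z_l|S_T)\ge\frac1NH(z|S_T)\ge(T-2)\log|A| . $$

Let $H_0$ be the entropy of $T$ letters of $p^0$. We condition on the component of $p^z$ that produced $x$ and, for the first inequality below, also on the index and the shift. This gives
\begin{align*}
H(x_1^T|S_T)&\ge(1-\delta)H_0+\delta(T-2)\log|A|,\\
H(x_1^T|z)&\le1+(1-\delta)H_0+\delta\log(NT).
\end{align*}
For fixed $S_T$ the function $\gamma(x_1^T)$ is a distribution on $A^T$. Hence the average of $E\Lambda_T$ over $z$ is at least
$$ H(x_1^T|S_T)-H(x_1^T|z)\ge\delta\,(D-2\log T-1-2\log|A|)-1 . $$
By the choice of $C$, this exceeds $j\varphi(T)$ for large $T$. So $p^z\in O\cap O_j'$ for some $z$. \hfill$\Box$

\medskip
\emph{Comment 1.} The last proof does not use the sequential form of $\gamma(x_1^T)$. It applies to any sequence of distributions on $A^T$ depending on $S_T$. By Kraft's inequality, it therefore applies to any uniquely decodable block codes whose encoder and decoder share the samples.

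\emph{Comment 2.} We do not determine the criterion for the mean redundancy at rates below $\log t$. The almost sure results have no such restriction.

\section{Criteria and examples}

\subsection{The criteria}

The only source of entropy $\log|A|$ is the uniform i.i.d.\ one. So Theorems 1--3 give the following.

\medskip\noindent
\textbf{Corollary 1.} \emph{Fix a design, a rate $\varphi$ and $0\le h<\log|A|$.}

\emph{i) A predictor with $\Lambda_t=O(\varphi(t))$ almost surely for all ergodic sources of entropy at most $h$ exists if and only if $\mathrm P(h,\varphi)$ holds. Such a predictor for all ergodic sources exists if and only if $\mathrm P(h',\varphi)$ holds for every $h'\in[0,\log|A|)$. Both statements remain true with $Q_t$ or $F_t$ in place of $\Lambda_t$.}

\emph{ii) Let $\varphi(t)\ge\log t$ for large $t$. A predictor with $E\Lambda_t=O(\varphi(t))$ for all ergodic sources of entropy at most $h$ (or for all ergodic sources) exists if and only if $\mathrm M(\varphi)$ holds.}

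\medskip
Call a predictor \emph{pointwise consistent} for $p$ if $\|p_t-\gamma_t\|\to0$ with probability 1. This property follows from $Q_t=O(1)$ and implies $F_t=O(1)$. Taking $\varphi=1$, we obtain the exact limits of the theorem of Bailey and Ryabko.

\medskip\noindent
\textbf{Corollary 2.} \emph{A predictor that is pointwise consistent for all ergodic sources exists if and only if $\mathrm P(h,1)$ holds for every $h\in[0,\log|A|)$. For $r(t)$ samples of a common length $n(t)$ this means that}
$$ n(t)\ge t-O(1),\qquad\liminf_{t\to\infty}\frac{\log r(t)}t>0,\qquad\liminf_{t\to\infty}\frac{\log(r(t)n(t))}t\ge\log|A| . $$
\emph{Whenever such a predictor exists, $\Gamma$ has almost surely bounded redundancy and finite total squared error for every ergodic source.}

\medskip
Indeed, for equal lengths the left side of (\ref{P}) is $\min\{r(t),r(t)n(t)2^{-ht}\}$ if $n(t)\ge t-C\varphi(t)$, and it is 0 otherwise.

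\subsection{Examples}

The table lists the rates that can be guaranteed for all binary ergodic sources with $r(t)$ samples of length $n(t)$, where $0<\beta<1$. The word ``none'' means that no bound $O(\psi(t))$ with $\psi(t)=o(t)$ can be guaranteed. For the negative statements about the mean, Theorem 3 is applied to the rate $\varphi(t)+1+\log t$.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$r(t)$ & $n(t)$ & With probability 1 & In the mean\\
\hline
$2^{o(t)}$ & arbitrary & none & none\\
\hline
$\lceil2^{\beta t}\rceil$ & $\lceil2^{(1-\beta)t}\rceil$ & all, including $\varphi=1$ & none\\
\hline
$\lceil2^{\beta t}\rceil$ & $t$ & none & none\\
\hline
at least $2^t$ & $t-\lfloor\sqrt t\rfloor$ & those with $\sqrt t=O(\varphi(t))$ & those with $\sqrt t=O(\varphi(t))$\\
\hline
\end{tabular}
\end{center}

In the third line the redundancy of $\Gamma$ is almost surely bounded for every ergodic source of entropy less than $\beta$. Yet no rate can be guaranteed for the B-processes of entropy exactly $\beta$.

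The first two lines show how far several samples can be from one. Cut any finite number of pieces, at nonrandom places, from a single realization $y_1y_2\ldots$ independent of $x$. These pieces are a function of one long sample, so they give neither pointwise consistency nor any rate, whatever their number and lengths. In contrast, $\lceil2^{\beta t}\rceil$ independent samples of total length $O(2^t)$ make the redundancy almost surely bounded for every binary ergodic source.

\end{document}
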